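# NEWTON'S METHOD WITH WEIGHT DECAY: THE HIDDEN OBJECTIVE AND A PHASE TRANSITION IN THE NUMBER OF SOLUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study what a preconditioned gradient method minimizes when weight decay is applied outside the preconditioner. Among continuously differentiable preconditioning rules built from the current gradient and Hessian, in dimension at least two, the decay term is a preconditioned regularizer gradient for every smooth strongly convex loss only if the rule is a multiple of the Hessian plus a constant. We then analyze this case, Newton's method, on logistic regression. For separable data of full column rank, with no damping and small enough decay, its fixed points are in bijection with the bounded faces of the margin polyhedron, and its attractors correspond to the vertices. For Gaussian data with $d/n\to\delta<1$ and a small decay $\lambda$ independent of the dimension, we prove a phase transition at the separability threshold. On the non-separable side there is one fixed point. On the separable side there are exponentially many attractors if the damping is at most $\lambda^3e^{-1/\lambda}$, and one if it is at least $e^{-1/\lambda}$.

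**Keywords** Weight Decay · Preconditioning · Newton's Method · Logistic Regression · Implicit Bias

## 1 Introduction

Training a model amounts to solving

$$\min_{w\in\mathbb R^d} f(w). \tag{1}$$

Many methods for (1) rescale the gradient by a matrix $D_t$. Newton's method uses the Hessian. OASIS [Jahani et al., 2021] and AdaHessian [Yao et al., 2021] use estimates of its diagonal, and Adam [Kingma and Ba, 2014] uses gradient magnitudes. Following Loshchilov and Hutter [2017], such methods are usually regularized by shrinking the weights directly.

**Algorithm 1** Preconditioned method with weight decay

> **Require:** $f$, $w_0$, decay $\lambda>0$, step sizes $\eta_t>0$
> **for** $t=0,1,\dots$ **do**
> &emsp;$p_t=D_t^{-1}\nabla f(w_t)+\lambda w_t$
> &emsp;$w_{t+1}=w_t-\eta_tp_t$
> **end for**

If $D_t=D$ is constant, this is a descent method for $f+\frac\lambda2w^\top Dw$, which has one minimizer when $f$ is convex. Zhang et al. [2018] and Ye [2024] use this observation to interpret weight decay under preconditioning. Kreinin and Beznosikov allow $D_t$ to vary. They introduce a regularizer $\tilde r$ by the equation $\nabla\tilde r=D_t\nabla r$, where $r=\frac\lambda2\|w\|^2$ for weight decay, and derive rates for $\tilde F=f+\tilde r$. Their work leaves two questions open. Does one function $\tilde r$ satisfy this equation when $D_t$ depends on the iterate? If it does, which solutions does it select?

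The known answers concern gradient-based preconditioners. Xie and Li [2024] show that if full-batch AdamW with $\beta_1\le\beta_2$ converges, its limit is a KKT point of an $\ell_\infty$-constrained problem. Wang and Ning [2026] study the equilibria of continuous-time AdamW. Ding et al. [2023] recover the ridge objective by moving the decay under the preconditioner.

We treat curvature-based preconditioners. Here the hidden objective can be written down, and it behaves very differently from ridge regularization. On separable data a weak ridge penalty selects the maximum-margin classifier [Rosset et al., 2003]. Weak decoupled decay can instead turn the same convex problem into one with exponentially many stable solutions, even for typical data.

Our contributions are as follows.

- **Existence of the hidden objective.** We find all smooth rules $D=\mathcal D(\nabla f,\nabla^2f)$ for which $\tilde r$ always exists (Theorem 1). We also compute $\tilde r$ for homogeneous networks with full or layerwise Gauss–Newton preconditioning. For cross-entropy it is an entropy penalty on the predictions (Theorem 2).
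- **Description of all solutions.** On full-rank logistic regression, Newton's method with weight decay and an explicit step size converges from every start (Theorem 3). For separable data, no damping and small decay, we find every fixed point and its number of unstable directions (Theorem 4).
- **A phase transition.** For Gaussian data and small fixed decay, the number of attractors jumps from one to $e^{\Omega(d)}$ at the separability threshold of Candès and Sur [2020]. We determine the damping that prevents this up to a factor $\lambda^3$ (Theorem 5).

Auer et al. [1995] constructed data on which a single neuron has exponentially many local minima. For random generalized linear models, Maillard et al. [2020] compute the expected number of critical points rigorously and the typical number by the replica method. Our lower bound counts local minima and holds with high probability.

## 2 Problem statement

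A regularizer $\frac\lambda2\|w\|^2$ can enter a preconditioned method in three places. It can be added to $f$. Its gradient can be added to $\nabla f$ without affecting $D_t$, as in the MyAdamW method of Kreinin and Beznosikov. Or it can be decoupled, as in Algorithm 1. For convex $f$, the first two choices have exactly one fixed point, the ridge solution. We study the third.

Suppose $D_t=D(w_t)$. We call $\tilde r$ a *hidden regularizer* if

$$\nabla\tilde r(w)=\lambda D(w)w\quad\text{for all }w. \tag{2}$$

In that case $p_t=D_t^{-1}\nabla\tilde F(w_t)$ with $\tilde F=f+\tilde r$. The fixed points of Algorithm 1 are then the critical points of $\tilde F$, whatever the step size.

Our main setting is logistic regression with features $x_i\in\mathbb R^d$ and labels $y_i=\pm1$. Let $z_i=y_ix_i$ be the rows of $Z\in\mathbb R^{n\times d}$, and let $Z_S$ denote the rows indexed by $S$. We call $\langle z_i,w\rangle$ the $i$-th *margin*. We take

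$$f(w)=\frac1n\sum_{i=1}^n\ell(\langle z_i,w\rangle),\qquad \ell(t)=\ln(1+e^{-t}),\qquad D(w)=\nabla^2f(w)+\alpha I, \tag{3}$$

where $\alpha\ge0$ is the *damping*. Differentiation shows that (2) holds with

$$\tilde F(w)=\frac1n\sum_i\ell_\lambda(\langle z_i,w\rangle)+\frac{\lambda\alpha}2\|w\|^2,\qquad \ell_\lambda(t)=\ell(t)+\lambda\big(\ln2-\ell(t)+t\ell'(t)\big). \tag{4}$$

Convexity of $\ell$ gives $\ell_\lambda\ge\ell$. We also have

$$\ell_\lambda'(t)=\ell''(t)\,(\lambda t-1-e^{-t}),\qquad \ell_\lambda''(t)=\ell''(t)\,\big(1+\lambda-\lambda t\tanh(t/2)\big). \tag{5}$$

In particular $\nabla^2\tilde F\preceq(1+\lambda)D$.

An *attractor* is a fixed point at which $\nabla^2\tilde F\succ0$. At such a point the Jacobian $I-\eta D^{-1}\nabla^2\tilde F$ of the iteration has eigenvalues in $[0,1)$ whenever $0<\eta\le1/(1+\lambda)$. All nearby trajectories therefore converge to it linearly.

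The *margin polyhedron* is

$$P=\{u\in\mathbb R^d:\ Zu\ge\mathbf 1\}.$$

The data are separable exactly when $P\neq\emptyset$. The maximum-margin classifier is the point of $P$ of least norm.

## 3 Example

We illustrate the results on two data sets that can be treated by hand.

Take $z_1=(1,0)$, $z_2=(0,1)$, $z_3=(\frac13,\frac13)$ and $\alpha=0$. The bounded faces of $P$ are the vertices $(1,2)$ and $(2,1)$ and the edge joining them. The midpoint of this edge is the maximum-margin classifier, and by symmetry every ridge solution points in its direction.

By Theorem 4, Algorithm 1 has three fixed points for small $\lambda$. Two are attractors, and their directions tend to those of the vertices. The third lies on the diagonal by symmetry, and it is a saddle. So the maximum-margin direction is unstable.

Keeping only the diagonal of the Hessian, as OASIS does in expectation, does not restore uniqueness. Take $z_1=(1,2)$ and $z_2=(2,1)$, with margins $t_1,t_2$, and let $D=\operatorname{diag}\nabla^2f$. The vector $-D^{-1}\nabla f$ is a smooth function of $(e^{-t_1},e^{-t_2},e^{t_1-t_2})$ that equals $(1,\frac12)$ when these arguments vanish. On the unit ball around $(1,\frac12)/\lambda$ it therefore equals $(1,\frac12)+O(e^{-1/(2\lambda)})$ in the $C^1$ norm.

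For small $\lambda$ and a constant step $\eta\le1/\lambda$, the iteration is thus a contraction of this ball. Symmetry gives a second attracting fixed point. Placing copies of the data on disjoint pairs of coordinates, as Auer et al. [1995] do for their problem, gives $2^{d/2}$ such points.

## 4 Theory

**Assumption 1 (Full rank).** *The matrix $Z$ has rank $d$.*

**Assumption 2 (Gaussian data).** *The pairs $(x_i,y_i)$ are independent, $x_i\sim N(0,I_d)$, and $\Pr(y_i=1\mid x_i)=\pi(x_{i1})$ for a fixed measurable $\pi:\mathbb R\to[0,1]$. Moreover, $n\to\infty$ and $d/n\to\delta\in(0,1)$.*

By rotation invariance, Assumption 2 covers the logistic model with any fixed signal strength. Write $a_\pm=\max(\pm a,0)$. With $g\sim N(0,1)$ independent of the data, put

$$\delta_*=\inf_{t\in\mathbb R}\ \mathbb E\,(g+t\,y_1x_{11})_-^2 .$$

This is the threshold of Candès and Sur [2020]: the data are asymptotically separable for $\delta>\delta_*$ and non-separable for $\delta<\delta_*$. Random labels give $\delta_*=\frac12$, and the labels $y_i=\operatorname{sign}x_{i1}$ give $\delta_*=0$.

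**Theorem 1.** *Let $d\ge2$. Let $\mathcal D(g,H)$ be a symmetric matrix that is a $C^1$ function of $g\in\mathbb R^d$ and $H\succ0$. The preconditioner $D(w)=\mathcal D(\nabla f(w),\nabla^2f(w))$ has a hidden regularizer for every strongly convex $f\in C^\infty$ with Lipschitz gradient if and only if $\mathcal D(g,H)=aH+C$ for a constant scalar $a$ and a constant matrix $C$. In that case one may take*

$$\tilde r(w)=\lambda a\big(f(0)-f(w)+\langle\nabla f(w),w\rangle\big)+\tfrac\lambda2w^\top Cw. \tag{6}$$

So (2) fails in general for $\operatorname{diag}H$, for $H^{1/2}$ and for $\operatorname{diag}\sqrt{g\odot g+\varepsilon}$. This does not exclude descriptions of another kind, such as that of Xie and Li [2024].

For structured losses, more preconditioners qualify.

**Theorem 2.** *Let $f(w)=\frac1n\sum_i\ell_i(\Phi_i(w))$ with convex $\ell_i\in C^2$. Suppose $w$ is split into blocks and each $\Phi_i$ is positively homogeneous of degree $\kappa$ in each block. Let $J_{ib}$ be the Jacobian of $\Phi_i$ in block $b$. Let $D$ be block diagonal with blocks $\alpha I+\frac1n\sum_iJ_{ib}^\top\nabla^2\ell_i(\Phi_i)J_{ib}$. Then, wherever the $\Phi_i$ are differentiable, (2) holds with*

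$$\tilde r(w)=\frac{\lambda\kappa}n\sum_i\big[\ell_i(0)-\ell_i(\Phi_i)+\langle\nabla\ell_i(\Phi_i),\Phi_i\rangle\big]+\frac{\lambda\alpha}2\|w\|^2 .$$

*For softmax cross-entropy, the bracket is a constant minus the entropy of the predicted distribution.*

This applies to bias-free ReLU networks, with one block per layer or one block in total. Apart from the damping term, weight decay then acts exactly as the confidence penalty of Pereyra et al. [2017]. Zhang et al. [2018] used homogeneity in the same way to compute the Gauss–Newton norm. For tabular softmax models, the link between entropy and shrinkage of the logits is known from natural policy gradient [Cen et al., 2022].

The remaining theorems concern Algorithm 1 in the setting (3).

**Theorem 3.** *Let Assumption 1 hold, let $\lambda>0$ and $\alpha\ge0$, and take*

$$\eta_t=\frac1{2(1+\lambda)\sqrt{1+\|Zp_t\|^2}} .$$

*From every $w_0$, the iterates converge to a critical point of $\tilde F$. Moreover, $\inf_t\eta_t>0$ and $\sum_t\eta_t\|\nabla\tilde F(w_t)\|^2_{D_t^{-1}}\le2\tilde F(w_0)$. For almost every $w_0$, the limit satisfies $\nabla^2\tilde F\succeq0$.*

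**Theorem 4.** *Let Assumption 1 hold, let the data be separable, and let $\alpha=0$. There is $\lambda_0(Z)>0$ such that for $0<\lambda<\lambda_0(Z)$ the fixed points are in bijection with the nonempty bounded faces $Q$ of $P$. At the fixed point $w_Q$, the Hessian of $\tilde F$ is nonsingular and has exactly $\dim Q$ negative eigenvalues. Also, $\operatorname{dist}(\lambda w_Q,Q)\to0$ as $\lambda\to0$.*

Under these hypotheses, almost every run of the method in Theorem 3 selects a vertex of $P$. Every vertex is selected from a nonempty open set of starting points.

In Theorem 4 the decay must be small relative to the data set. In our main result it stays fixed as the dimension grows.

**Theorem 5.** *Let Assumption 2 hold with $\delta\ne\delta_*$. There are $\lambda_0,c>0$, depending only on $\delta$ and $\pi$, such that for all fixed $\lambda\in(0,\lambda_0]$ and $\alpha\ge0$ the following hold with probability tending to one.*

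*(a) If $\alpha\ge e^{-1/\lambda}$, there is exactly one fixed point.*

*(b) If $\delta<\delta_*$, there is exactly one fixed point.*

*(c) If $\delta>\delta_*$ and $\alpha\le\lambda^3e^{-1/\lambda}$, there are at least $e^{cn}$ attractors.*

The mechanism behind (c) is that $\ell_\lambda$ has a well of bounded width near the margin $1/\lambda$, followed by a plateau. A sample whose margin enters the well tends to stay there. Only about $d$ samples can be in the well at once, and exponentially many choices of these samples are stable.

We do not estimate $\lambda_0$, and the value given by the proof is small. Theorems 3–5 use exact gradients and the full Hessian, without momentum.

## 5 Appendix

### 5.1 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Differentiating (6) proves sufficiency. For necessity we use the following fact.

(∗) If $A$ is symmetric, $v\neq0$, and $v_jA_{il}=v_iA_{jl}$ for all indices, then $A\in\mathbb R\,vv^\top$.

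Indeed, every column of $A$ is then parallel to $v$.

Any gradient $g$, Hessian $H\succ0$ and symmetric third derivative $T$ occur at any prescribed point $w$ for some admissible $f$. To see this, take a quadratic plus a cubic that is cut off in a small ball around $w$. At that point

$$\partial_jD=\mathcal D_g[He_j]+\mathcal D_H[T_j], \tag{7}$$

where $T_j$ is the $j$-th slice of $T$.

If $D(w)w$ is a gradient, then $\sum_l(\partial_jD_{il}-\partial_iD_{jl})w_l=0$. The point $w$ is arbitrary and (7) does not involve it, so $\partial_jD_{il}$ is symmetric in $i,j$. Taking $T=0$ and subtracting shows that each term of (7) has this symmetry.

Take $T=v^{\otimes3}$. By (∗), $vv^\top$ is an eigenvector of the linear map $\mathcal D_H$. The eigenvalue is continuous on the connected set $\{v\ne0\}$ and takes finitely many values, so it is constant. Hence $\mathcal D_H=a(g,H)\,\mathrm{Id}$.

For fixed $g$, each entry $\mathcal D_{il}$ therefore depends locally only on $H_{il}$. So $a$ is locally a function of $H_{11}$ alone, and also of $H_{22}$ alone. It follows that $a$ does not depend on $H$, and $\mathcal D=a(g)H+C(g)$.

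The first term of (7) now equals $(H\nabla a)_jH+C'[He_j]$. Its two parts have different degrees in $H$, so each has the symmetry. Since $H$ has rank at least two, (∗) gives $\nabla a=0$.

The second part is linear in $H$, so its symmetry extends to $H=vv^\top$. By (∗), $C'[v]\in\mathbb R\,vv^\top$ for all $v$. For independent $u,v$, the matrices $uu^\top$, $vv^\top$ and $(u+v)(u+v)^\top$ are linearly independent. Linearity of $C'$ then forces $C'=0$. □

*Proof of Theorem 2.* Euler's identity gives $J_{ib}w^b=\Phi_i$, where $w^b$ is block $b$ of $w$. So block $b$ of $Dw$ is

$$\alpha w^b+\frac\kappa n\sum_iJ_{ib}^\top\nabla^2\ell_i(\Phi_i)\Phi_i .$$

The gradient of the bracket with respect to $\Phi_i$ is $\nabla^2\ell_i(\Phi_i)\Phi_i$, and the chain rule gives (2). For cross-entropy with $M$ classes and $p=\operatorname{softmax}(\Phi)$, the bracket equals

$$\ln M-\ln\sum_je^{\Phi_j}+\langle p,\Phi\rangle=\ln M+\sum_jp_j\ln p_j.\qquad\square$$

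### 5.2 Proof of Theorem 3

We use a classical fact [Ben-Tal and Teboulle, 1990].

**(LS)** For a linear system of full column rank, every least-squares solution with positive weights is a convex combination of the solutions of its nonsingular square subsystems.

*Descent.* During one step every margin changes by at most one. We have $\ell''(t+s)\le e^{|s|}\ell''(t)$, as in Bach [2010], and $\nabla^2\tilde F\preceq(1+\lambda)D$. Taylor's formula gives

$$\tilde F(w_{t+1})-\tilde F(w_t)\le-\eta_t\|p_t\|_{D_t}^2+(e-2)(1+\lambda)\eta_t^2\|p_t\|^2_{D_t}\le-\frac{\eta_t}2\|\nabla\tilde F(w_t)\|^2_{D_t^{-1}}. \tag{8}$$

Summing and using $\tilde F\ge0$ proves the stated inequality.

*Boundedness.* This needs an argument, because $\tilde F$ need not be coercive. From $f(w_t)\le\tilde F(w_0)$ we get $1+e^{-\langle z_i,w_t\rangle}\le e^{n\tilde F(w_0)}$.

Since $-\ell'(t)/\ell''(t)=1+e^{-t}$, the vector $-D_t^{-1}\nabla f(w_t)$ is a weighted least-squares solution of the equations $\langle z_i,v\rangle=1+e^{-\langle z_i,w_t\rangle}$. If $\alpha>0$, the equations $v=0$ are appended. By (LS), its norm is at most a constant $C$ independent of $t$. Hence

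$$\|w_{t+1}\|\le(1-\eta_t\lambda)\|w_t\|+\eta_tC,$$

and the iterates are bounded.

*Convergence.* On a bounded set, $\eta_t$ and the eigenvalues of $D_t$ are bounded above and away from zero. So $\nabla\tilde F(w_t)\to0$. Also, for some $c>0$, each step decreases $\tilde F$ by at least $c\|\nabla\tilde F(w_t)\|\|w_{t+1}-w_t\|$, and the decrease is strict unless $w_{t+1}=w_t$. For an analytic function, a bounded sequence with these properties converges [Absil et al., 2005].

*Saddles.* We follow Lee et al. [2016]. The iteration map is analytic. At a fixed point its Jacobian is $I-D^{-1}\nabla^2\tilde F/(2+2\lambda)$, whose eigenvalues are at least $\frac12$. The Jacobian determinant is therefore nonzero almost everywhere, and preimages of null sets are null.

If $\nabla^2\tilde F$ has a negative eigenvalue at a fixed point, the Jacobian has an eigenvalue above one. By the center-stable manifold theorem, the points whose orbits stay in a small neighborhood of it form a null set. Countably many such neighborhoods cover all these fixed points. Taking iterated preimages completes the proof. □

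### 5.3 The shape of the loss

By (5), $\ell_\lambda$ has a unique minimizer $m$, given by $\lambda m=1+e^{-m}$. Write $m=1/\lambda+\nu$. Then $\nu=e^{-m}/\lambda$ lies in $(0,1/e]$ and tends to zero with $\lambda$. Define

$$s_i(w)=\langle z_i,w\rangle-m,\qquad \psi(s)=\frac{\ell_\lambda(m+s)-\ell_\lambda(m)}{\lambda e^{-m}},\qquad \mu=\alpha e^m .$$

Up to a positive factor and an additive constant, $\tilde F$ equals

$$E(w)=\sum_i\psi(s_i(w))+\frac{\mu n}2\|w\|^2 .$$

Put $\psi_\infty=\lim_{s\to\infty}\psi(s)$.

**Lemma 1.**

1. *We have $\psi(0)=0$, and $\psi'(s)$ has the sign of $s$. For $s\ge-m$, $s\psi'(s)\ge s^2e^{-s}/4$. For $s\le-m$, $\psi'(s)\le-e^m/(2\lambda)$.*
2. *For $s\ge0$, $\psi'(s)\le2se^{-s}$. Hence $\psi_\infty\le2$ and $\psi_\infty-\psi(s)\le2(1+s)e^{-s}$.*
3. *For $s\ge2$, $-se^{-s}\le\psi''(s)<0$.*
4. *As $\lambda\to0$, $\psi_\infty\to1$ and $\psi(s)\to1-(1+s)e^{-s}$ in $C^2$ on compact intervals. For small $\lambda$ we therefore have $\psi''\ge\frac12$ on $[-\frac14,\frac14]$, $\psi'\ge\frac14$ on $[1,2]$, and $\psi(-2)\ge3$.*

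*Proof.* By (5),

$$\psi'(s)=\frac{e^{-s}\big(s+\nu(1-e^{-s})\big)}{(1+e^{-m-s})^2}.$$

Together with $\ell_\lambda'(t)\le-\frac12$ for $t\le0$, this gives parts 1, 2 and 4. Part 3 follows from the second formula in (5), using $t-1<t\tanh(t/2)\le t$ and $\ell''(t)\le e^{-t}$ for $t\ge0$. □

### 5.4 Proof of Theorem 4

Here $\mu=0$, and constants may depend on $Z$. For a nonempty face $Q$, let $S$ be the set of constraints that hold with equality on all of $Q$. For a large constant $K\ge2$, define

$$\Omega_Q=\{w:\ |s_i|\le\tfrac14\ \text{ for } i\in S,\quad s_j\ge K\ \text{ for } j\notin S\}.$$

These sets are convex and pairwise disjoint.

*Step 1: for small $\lambda$, every critical point lies in $\Omega_Q$ for some bounded face $Q$.* Take any sequence of critical points $w$ with $\lambda\to0$. It suffices to prove the claim along a subsequence.

The equation $\sum_i\psi'(s_i)z_i=0$ says that $w/m$ is a weighted least-squares solution of $Zu=\mathbf 1$. The weights are $\psi'(s_i)/s_i$, or any positive number when $s_i=0$. By (LS) we may assume $w/m\to\bar u$.

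Multiply the same equation by a fixed point of $P$. All resulting coefficients are at least one, and $\psi'\le1$ everywhere. Hence every $\psi'(s_i)$ is bounded below. By Lemma 1(1), every $s_i$ is bounded below, so $\bar u\in P$.

Let $Q$ be the face containing $\bar u$ in its relative interior. Then $s_i=o(m)$ for $i\in S$, and $s_j\ge cm$ for $j\notin S$ and some $c>0$. Since $s_S=Z_S(w-m\bar u)$, there is $v$ with $Z_Sv=s_S$ and $\|v\|\le C\|s_S\|$. From $\langle\nabla E,v\rangle=0$ we obtain

$$\tfrac14e^{-o(m)}\|s_S\|^2\le\sum_{i\in S}s_i\psi'(s_i)=-\sum_{j\notin S}\psi'(s_j)\langle z_j,v\rangle\le e^{-cm/2}\|s_S\| .$$

Thus $s_S\to0$, and eventually $w\in\Omega_Q$.

If $Q$ were unbounded, it would have a recession direction $v$ with $Z_Sv=0$, $Zv\ge0$ and $Zv\ne0$. Then $\langle\nabla E(w),v\rangle>0$, a contradiction.

*Step 2: uniqueness and index.* Let $U$ be the row space of $Z_S$, so that $\dim U^\perp=\dim Q$. On $\Omega_Q$, Lemma 1(3,4) shows that $\nabla^2E$ is positive definite on $U$, provided $K$ is large. It is negative definite on $U^\perp$, because only indices outside $S$ contribute there and $Z$ has full rank. So $\nabla^2E$ is nonsingular with exactly $\dim Q$ negative eigenvalues.

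Let $\Pi$ denote orthogonal projection. The Jacobian of $(\Pi_U-\Pi_{U^\perp})\nabla E$ has positive definite symmetric part on the convex set $\Omega_Q$. This map is therefore injective, and $\Omega_Q$ contains at most one critical point.

*Step 3: existence.* Let $Q$ be bounded. Fix $\rho>0$ with $\rho\max_i\|z_i\|\le\frac14$. Consider $E(a+b)$ on the product of the compact convex sets

$$\{a\in U:\|a\|\le\rho\},\qquad\{b\in mQ:\ s_j(b)\ge K+1\text{ for }j\notin S\}.$$

For small $\lambda$ the second set contains $m\bar u$, where $\bar u$ is a fixed relative interior point of $Q$. All sums $a+b$ lie in $\Omega_Q$. By Step 2 the function is convex in $a$ and concave in $b$, so it has a saddle point $(a,b)$.

The inequality $E(a+b)\le E(b)$ gives $\frac14\|Z_Sa\|^2\le n(\psi_\infty-\psi(K))$. Hence $\|a\|<\rho$ if $K$ is large.

The inequality $E(a+b)\ge E(a+m\bar u)$ gives

$$\sum_{j\notin S}\big(\psi_\infty-\psi(s_j(a+b))\big)\to0\quad\text{as }\lambda\to0 .$$

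By Lemma 1(4), $s_j(b)>K+1$ for all $j\notin S$ once $\lambda$ is small.

Both $a$ and $b$ are therefore relative interior points, and $w_Q=a+b$ is critical. Finally, $\operatorname{dist}(w_Q,mQ)\le\rho$ and $\lambda m\to1$. □

### 5.5 Lemmas on Gaussian data

We write w.h.p. for "with probability tending to one". Under Assumption 2, $Z=[\xi,G]$, where $\xi$ is the first column and $G$ is a standard Gaussian matrix independent of $\xi$. Each row of $Z$ has density at most twice the standard Gaussian density.

For a small constant $\varepsilon>0$, put $k=\lceil\varepsilon n\rceil$. We always take $\varepsilon$ so small that $d+10k\le(1+\delta)n/2$ for large $n$.

We use Gordon's inequality in the form given by Thrampoulidis et al. [2015]. Let $x,y$ range over compact sets and let $\varphi$ be continuous. For a standard Gaussian matrix $G$ and independent standard Gaussian vectors $g,h$,

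$$\Pr\Big(\min_x\max_y\,[y^\top Gx+\varphi(x,y)]<c\Big)\le2\Pr\Big(\min_x\max_y\,[\|x\|\langle g,y\rangle+\|y\|\langle h,x\rangle+\varphi(x,y)]\le c\Big). \tag{9}$$

We apply it conditionally on $\xi$.

**Lemma 2.** *For every small enough $\varepsilon$ there is $\sigma>0$ such that w.h.p.:*

1. *$\|Z\|\le2\sqrt n$;*
2. *for every index set $N$ with $|N|\le4k$, all $|N|$ singular values of $Z_N$ are at least $\sqrt d/2$;*
3. *$\|Z_Aw-b\mathbf 1\|\ge\sigma\sqrt n\,\|(w,b)\|$ for all $w\in\mathbb R^d$, all $b\in\mathbb R$ and all index sets with $|A|\ge d+k$.*

*Proof.* Changing the signs of rows preserves singular values. So parts 1 and 2 follow from the standard bounds for Gaussian matrices [Vershynin, 2018], with a union bound over $N$.

For part 3, fix a unit vector $(w,b)$. The density bound gives $\Pr(|\langle z_i,w\rangle-b|\le t)\le Ct$ for all $t>0$, with an absolute constant $C$. This is clear if $\|w\|\ge\frac12$ or $t\ge\frac14$. In the remaining case the interval lies at distance at least $\frac12$ from zero, where all centered Gaussian densities are uniformly bounded.

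Let $|A|=d+k$. Markov's inequality applied to $\exp(-\|Z_Aw-b\mathbf 1\|^2/\sigma^2)$ gives

$$\Pr\big(\|Z_Aw-b\mathbf 1\|\le4\sigma\sqrt n\big)\le(C_\delta\sigma)^{d+k}.$$

Take a union bound over $A$ and over a $\sigma$-net of the unit sphere. The total is at most $2^n(3/\sigma)^{d+1}(C_\delta\sigma)^{d+k}$, which tends to zero for small $\sigma$. Since $\|[Z,-\mathbf 1]\|\le3\sqrt n$ w.h.p., the bound on the net implies part 3. □

For an index set $S$, let $P_S=\{u\in P:Z_Su=\mathbf 1\}$.

**Lemma 3.** *If $\delta>\delta_*$, there are $\theta\in(0,\delta)$ and $R<\infty$ with the following property. For any deterministic $S$ with $|S|=\lfloor\theta n\rfloor$, w.h.p. $P_S$ contains a point of norm at most $R$.*

*Proof.* Choose $t$, and then $\theta>0$, such that

$$\mathbb E(g+t\xi_1)_-^2+\theta(1+t^2)<\delta .$$

Let $p$ range over unit vectors with $p_j\ge0$ for $j\notin S$. Apply (9) to $\min_p\max_{\|v\|=1}\langle p,Gv+t\xi\rangle$. With $h\in\mathbb R^{d-1}$ and $g\in\mathbb R^n$, the comparison value is

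$$\|h\|+\min_p\langle p,g+t\xi\rangle\ \ge\ \|h\|-\big(\|(g+t\xi)_-\|^2+\|(g+t\xi)_S\|^2\big)^{1/2}.$$

By the law of large numbers, this exceeds a positive multiple of $\sqrt n$ w.h.p. So for some constant $R$, w.h.p. $\|Z^\top p\|\ge\sqrt n/R$ for all such $p$.

Suppose the compact convex set $\{Zu-\mathbf 1:\|u\|\le R\}$ missed the cone $\{s\ge0:s_S=0\}$. Strict separation would give such a $p$ with $R\|Z^\top p\|<\langle p,\mathbf 1\rangle\le\sqrt n$, a contradiction. □

Put $\bar z=Z^\top\mathbf 1$. Almost surely, any $d$ rows of $Z$ are independent, no $d+1$ constraints of $P$ hold with equality at one point, and $\bar z$ is not in the span of any $d-1$ rows. So if $P_S\ne\emptyset$, the total margin $\langle\bar z,u\rangle$ has a unique minimizer $u_S$ on $P_S$. It is a vertex, and its active set $B_S\supseteq S$ has $d$ elements.

The next lemma says that nearly any active constraint of $u_S$ can be released while the others barely move. This remains true if a small fraction of the inactive constraints, chosen arbitrarily, must be held fixed.

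Let $0<\gamma\le\frac12$. Call a set $B$ of $d$ indices *flexible* if it has a subset $B'$ with $|B\setminus B'|\le6/\gamma$ and the following property. For every $i\in B'$ and every $J$ disjoint from $B$ with $|J|=10k$, some $v_0$ satisfies

$$\langle z_i,v_0\rangle=1,\qquad Z_Jv_0=0,\qquad\|Z_{B\setminus\{i\}}v_0\|^2\le2\gamma. \tag{10}$$

**Lemma 4.** *Fix $\gamma$ and let $\varepsilon$ be small enough. Uniformly over deterministic $S$ with $|S|<d$, the probability that $P_S\ne\emptyset$ and $B_S$ is not flexible tends to zero.*

*Proof.* Fix $B\supseteq S$ with $|B|=d$, and condition on $\xi$. Put

$$u=Z_B^{-1}\mathbf 1,\qquad q=Z_B^{-\top}\bar z,\qquad a_j=Z_B^{-\top}z_j\quad(j\notin B).$$

By linear programming duality, the event $\{B_S=B\}$ coincides almost surely with $\{Z_{B^c}u\ge\mathbf 1,\ q_{B\setminus S}\ge0\}$.

Let $\mathcal O$ be the group of orthogonal maps of $\mathbb R^B$ that fix $\mathbf 1$ and $\xi_B$. It acts on $Z$ by replacing $Z_B$ with $OZ_B$, and this action preserves the law of $Z$. It leaves $u$, $\bar z$ and $Z_{B^c}$ unchanged. It sends $q$ to $Oq$ and $a_j$ to $Oa_j$.

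The law of $Z$ is also preserved if we apply a uniformly random element of the stabilizer of $q(Z)$ in $\mathcal O$. To see this, write $Z=O_1Z_0$, where $Z_0$ is a copy of $Z$ and $O_1$ is independent and uniform in $\mathcal O$. The transformed matrix is $O_1O_2Z_0$, with $O_2$ uniform in the stabilizer of $q(Z_0)$. Given $Z_0$, the product $O_1O_2$ is again uniform in $\mathcal O$.

This random transformation preserves the event $\{B_S=B\}$ and the space $V=\operatorname{span}(\mathbf 1,\xi_B,q)$. Let $L_J$ be the projection of $\operatorname{span}(a_j:j\in J)$ onto $V^\perp$. Conditionally on $\{B_S=B\}$ and $V$, the law of $L_J$ is therefore invariant under rotations of $V^\perp$.

We have $\dim L_J\le10k$ and $\dim V^\perp\ge d-3$. For small $\varepsilon$, concentration on the sphere gives

$$\Pr\big(\|\Pi_{L_J}e_i\|^2>\gamma/2\ \big|\ B_S=B\big)\le2e^{-c\gamma d},$$

with an absolute constant $c>0$. There are at most $n\binom n{10k}$ pairs $(i,J)$, so the union bound tends to zero for small $\varepsilon$. The events $\{B_S=B\}$ are disjoint, so the same bound holds after summing over $B$.

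Outside this exceptional event, set $B'=\{i\in B:\|\Pi_Ve_i\|^2\le\gamma/2\}$. Since $\dim V\le3$, we have $|B\setminus B'|\le6/\gamma$.

Let $\Pi$ project onto $\operatorname{span}(a_j:j\in J)$, which lies in $V\oplus L_J$. For $i\in B'$ we get $\|\Pi e_i\|^2\le\gamma$. The vector

$$\zeta=\frac{e_i-\Pi e_i}{1-\|\Pi e_i\|^2}$$

satisfies $\zeta_i=1$ and $\|\zeta\|^2\le1+2\gamma$, and it is orthogonal to $a_j$ for all $j\in J$. Hence $v_0=Z_B^{-1}\zeta$ satisfies (10). □

**Lemma 5.** *For fixed $\lambda,\alpha$ and $n>d$, almost surely every critical point of $\tilde F$ has a nonsingular Hessian.*

*Proof.* Put $t_i=\langle z_i,w\rangle$. The derivative of $n\nabla\tilde F(w)$ with respect to $z_i$ is $\ell_\lambda'(t_i)I+\ell_\lambda''(t_i)z_iw^\top$. Its determinant is

$$\ell_\lambda'(t_i)^{d-1}\big(\ell_\lambda'(t_i)+t_i\ell_\lambda''(t_i)\big).$$

This is an analytic function of $t_i$ that does not vanish at zero. Its zero set $\mathcal N$ is therefore closed and countable, and $0\notin\mathcal N$.

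Since $n>d$, almost surely the column space of $Z$ contains no vector of $\mathcal N^n$. On the open set where some $t_i\notin\mathcal N$, the map $(Z,w)\mapsto\nabla\tilde F(w)$ is a submersion. By the parametric form of Sard's theorem, zero is a regular value of $\nabla\tilde F$ for almost every $Z$. □

### 5.6 Proof of Theorem 5

Theorem 3 shows that a fixed point exists almost surely. We work on the event of Lemma 2.

**Part (a).** By (5),

$$-\ell_\lambda''(t)\le\lambda e^{-|t|}\big(|t|-1/\lambda-1\big)_+\le\lambda e^{-1/\lambda-2}.$$

Hence $\nabla^2\tilde F\succeq\lambda(\alpha-4e^{-2}e^{-1/\lambda})I\succ0$, and the fixed point is unique.

**Part (b).** We first show that w.h.p. $f(w)\ge c_1\|w\|$ for all $w$, with a constant $c_1>0$.

On the half-circle $a^2+b^2=1$, $b\ge0$, we have

$$\mathbb E(bg-a\xi_1)_+^2>\delta b^2 .$$

For $b>0$ this follows from $\delta<\delta_*$. For $b=0$, failure would mean that $\xi_1$ has constant sign, which forces $\delta_*=0$. By compactness, the inequality remains true when $(\cdot)_+$ is truncated at a large level $M$.

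Now apply (9) to

$$\min_{\|w\|=1}\ \max_{p\in[0,M]^n}-\langle p,Zw\rangle=M\min_{\|w\|=1}\|(Zw)_-\|_1 .$$

Write $w=(a,w')$ and $b=\|w'\|$, and treat the two signs of $a$ separately. The comparison function is at least $\langle p,bg-a\xi\rangle-b\|h\|\|p\|$.

Choosing $p_i=\min\{(bg_i-a\xi_i)_+,M\}$ makes this at least $\|p\|(\|p\|-b\|h\|)$. By the uniform law of large numbers, w.h.p. it exceeds a positive multiple of $n$ on the whole half-circle. Since $\ell(t)\ge t_-$, the growth bound follows.

At a fixed point, convexity gives

$$f(w)\le f(0)+\langle\nabla f(w),w\rangle=\ln2-\lambda w^\top Dw\le\ln2 .$$

So all fixed points lie in the ball of radius $\ln2/c_1$.

At every point of this ball, Lemma 2(1) shows that at least $(1+\delta)n/2$ margins have absolute value at most a constant $M'$. Lemma 2(3) and the bound $\ell_\lambda''\ge\ell''-\lambda$ then give

$$\nabla^2\tilde F\succeq\big(\sigma^2\ell''(M')-4\lambda\big)I .$$

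For small $\lambda$, the function $\tilde F$ is strictly convex on the ball, and the fixed point is unique.

**Part (c).** We add to $E$ a penalty for releasing the active constraints of a chosen vertex. We show that the penalty is locally constant at a global minimizer of the sum, which is therefore a local minimizer of $E$. The principle that minimizers of nonconvex energies avoid a range of intermediate values is known in image restoration [Nikolova, 2005]. Lemma 4 lets us use it here.

*Constants.* Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. By Lemma 1, there is $C_0>0$ such that $\psi''+|\chi''|\le C_0$ on $[-3,\infty)$ for all small $\lambda$. Choose the remaining constants in this order.

1. Take $\theta,R$ from Lemma 3.
2. Take $\gamma$ so small that $\beta=15\sqrt{\gamma/\delta}$ satisfies $16\beta\le1$ and $C_0\beta^2\le1/256$.
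3. Take $\varepsilon<(1-\delta)\theta/20$, small enough for Lemmas 2 and 4. This determines $\sigma$.
4. Take $K\ge2+64/\sigma$ with $2(1+K)e^{-K}\le\varepsilon$. Put $R'=4R/((1-\delta)\sigma)$.
5. Take $\lambda_0$ so small that, for $\lambda\le\lambda_0$, the bounds of Lemma 1(4) and the bound defining $C_0$ hold, and

$$\sigma m>K,\qquad \mu m^2R'^2\le2\varepsilon,\qquad 4\mu/\sigma^2<1/256 .$$

The last choice is possible because $m\sim1/\lambda$ and $\mu=\alpha e^m\le2\lambda^3$. Since $\sigma m>K$, Lemma 2(3) implies

$$\#\{i:|s_i(w)|\le K\}<d+k\quad\text{for every }w. \tag{11}$$

Call a set $S$ of size $\lfloor\theta n\rfloor$ *good* if $P_S$ contains a point of norm at most $R$ and $B_S$ is flexible. By Lemmas 3 and 4, exchangeability of the rows and Markov's inequality, w.h.p. at least half of all such sets are good.

Fix a good $S$ and write $B=B_S$, with its subset $B'$. The total margin of $u_S$ is at most $2Rn$, and all its margins are positive. So at least $(1+\delta)n/2$ of them are at most $4R/(1-\delta)$. Lemma 2(3) gives $\|u_S\|\le R'$.

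*Step 1: the penalized problem.* Define

$$\hat E(w)=E(w)+\sum_{i\in B'}\chi(s_i(w)).$$

This function attains its minimum. For $\mu>0$ it is coercive. For $\mu=0$, note that the hyperplanes $s_i=0$ cut $\mathbb R^d$ into finitely many pointed polyhedra. A point of such a polyhedron is a convex combination of its vertices plus a recession vector. Removing the recession vector moves every $s_i$ toward zero without crossing it, so it does not increase $\hat E$. The infimum may thus be taken over a compact set.

From now on $w$ is a global minimizer of $\hat E$.

*Step 2: the minimizer keeps most of $B$ in the well.* Comparison with $mu_S$ gives

$$\hat E(w)\le(n-d)\psi_\infty+k .$$

Define

$$N=\{i:s_i<-2\},\qquad A=\{i:s_i>K\},\qquad W=\{i:|s_i|\le2\}.$$

By (11), $|N|+|A|>n-d-k$. We have $\psi(s_i)\ge\psi_\infty+1$ on $N$ and $\psi(s_i)\ge\psi_\infty-\varepsilon$ on $A$. Therefore

$$\hat E(w)\ge(n-d-k)\psi_\infty-\varepsilon n+|N|+\#\{i\in B':s_i\ge2\}.$$

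Combining the two bounds and using $\psi_\infty\le2$ gives $|N|+\#\{i\in B':s_i\ge2\}\le4k$. For large $n$ we also have $|B\setminus B'|\le k$. It follows that

$$|N|\le4k,\qquad|B\setminus W|\le5k,\qquad|A^c\setminus B|\le10k. \tag{12}$$

The last bound uses $|A^c|<d+5k$ and $|A^c\cap B|\ge d-5k$.

*Step 3: no $i\in B'$ has $s_i\in[1,2]$.* Suppose some $i$ does. Enlarge $A^c\setminus B$ to a set $J$ of size $10k$ disjoint from $B$. Then $N\subseteq(B\cup J)\setminus\{i\}$.

Take $v_0$ from (10), and let $v_1$ be the least-norm solution of $Z_Nv_1=Z_Nv_0$. By Lemma 2(1,2), $\|Zv_1\|\le6\sqrt{\gamma/\delta}$ for large $n$. Hence $\langle z_i,v_0-v_1\rangle\ge\frac12$. Rescaling $v_0-v_1$ gives a vector $v$ with

$$\langle z_i,v\rangle=1,\qquad Z_Nv=0,\qquad\|Z_{(B\cup J)\setminus\{i\}}v\|\le\beta .$$

Lemma 2(3), applied to $B\cup J$, gives $\sqrt n\|v\|\le2/\sigma$. Consequently $\|Zv\|\le4/\sigma$.

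For $0\le t\le16$, put

$$\varphi(t)=\hat E(w+tv)-(\psi+\chi)(s_i+t).$$

Since $\nabla\hat E(w)=0$, we have $\varphi'(0)\le-\frac14$. We bound the contributions to $\varphi''(t)$ separately.

- Indices in $N$ do not move and contribute nothing.
- The other indices in $(B\cup J)\setminus\{i\}$ start with $s_j\ge-2$ and move by at most $16\beta\le1$. Together they contribute at most $C_0\beta^2\le1/256$.
- Indices outside $B\cup J$ start with $s_j>K$ and move by at most $64/\sigma$. They stay in $[2,\infty)$, where $\psi$ is concave, so they contribute at most zero.
- The damping term contributes $\mu n\|v\|^2\le4\mu/\sigma^2<1/256$.

Thus $\varphi''<1/128$, and $\varphi(16)-\varphi(0)<-4+1=-3$. Over the same interval, $(\psi+\chi)(s_i+t)$ grows by at most $\psi_\infty+1\le3$. So $\hat E(w+16v)<\hat E(w)$, which contradicts minimality.

It follows that $\hat E-E$ is constant near $w$. Hence $w$ is a local minimizer of $\tilde F$, and by Lemma 5 it is an attractor.

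*Step 4: counting.* Each good $S$ has produced an attractor whose set $W$ satisfies $|S\setminus W|\le5k$, by (12). The set $W$ is determined by the attractor alone, and $|W|\le(1+\delta)n/2$ by (11).

Fix such a $W$, and draw $S$ uniformly among the sets of size $\lfloor\theta n\rfloor$. The mean of $|S\setminus W|$ is at least $(1-\delta)|S|/2$, whereas $5k\le(1-\delta)|S|/4$ for large $n$. Hoeffding's inequality for sampling without replacement gives

$$\Pr\big(|S\setminus W|\le5k\big)\le\exp\big(-(1-\delta)^2\lfloor\theta n\rfloor/8\big).$$

At least half of the sets $S$ are good. So there are at least $\frac12\exp\big((1-\delta)^2\lfloor\theta n\rfloor/8\big)$ distinct attractors. □

## References

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 2005.

P. Auer, M. Herbster, and M. K. Warmuth. Exponentially many local minima for single neurons. *Advances in Neural Information Processing Systems*, 1995.

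F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 2010.

A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, 1990.

E. J. Candès and P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Annals of Statistics*, 2020.

S. Cen, C. Cheng, Y. Chen, Y. Wei, and Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*, 2022.

K. Ding, N. Xiao, and K.-C. Toh. Adam-family methods with decoupled weight decay in deep learning. *arXiv:2310.08858*, 2023.

M. Jahani, S. Rusakov, Z. Shi, P. Richtárik, M. W. Mahoney, and M. Takáč. Doubly adaptive scaled algorithm for machine learning using second-order information. *arXiv:2109.05198*, 2021.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. *arXiv:1412.6980*, 2014.

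M. Kreinin and A. Beznosikov. Methods with preconditioning with weight decay regularization. Preprint.

J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. *Conference on Learning Theory*, 2016.

I. Loshchilov and F. Hutter. Decoupled weight decay regularization. *arXiv:1711.05101*, 2017.

A. Maillard, G. Ben Arous, and G. Biroli. Landscape complexity for the empirical risk of generalized linear models. *Mathematical and Scientific Machine Learning*, 2020.

M. Nikolova. Analysis of the recovery of edges in images and signals by minimizing nonconvex regularized least-squares. *Multiscale Modeling and Simulation*, 2005.

G. Pereyra, G. Tucker, J. Chorowski, Ł. Kaiser, and G. Hinton. Regularizing neural networks by penalizing confident output distributions. *arXiv:1701.06548*, 2017.

S. Rosset, J. Zhu, and T. Hastie. Margin maximizing loss functions. *Advances in Neural Information Processing Systems*, 2003.

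C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. *Conference on Learning Theory*, 2015.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

B. Wang and N. Ning. On the convergence of continuous-time AdamW. *arXiv:2611.20437*, 2026.

S. Xie and Z. Li. Implicit bias of AdamW: $\ell_\infty$ norm constrained optimization. *arXiv:2404.04454*, 2024.

Z. Yao, A. Gholami, S. Shen, M. Mustafa, K. Keutzer, and M. Mahoney. AdaHessian: An adaptive second order optimizer for machine learning. *AAAI Conference on Artificial Intelligence*, 2021.

Q. Ye. Preconditioning for accelerated gradient descent optimization and regularization. *arXiv:2410.00232*, 2024.

G. Zhang, C. Wang, B. Xu, and R. Grosse. Three mechanisms of weight decay regularization. *arXiv:1810.12281*, 2018.
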